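# Checkpointing with arbitrary fault predictors and the value of lead time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study checkpointing when faults and predictions form an arbitrary random process that the checkpointing decisions do not influence. For coordinated, blocking checkpoints of duration $C$, we summarize the predictor by one conditional probability per instant, called the *risk*. A randomized policy that reads only the risk wastes at most $e/(e-1)$ times as much as the optimal adaptive policy. This bound involves no first-order approximation, and no such policy has a better guarantee. As $C\to0$, with downtime and recovery of order $o(\sqrt C)$, the optimal waste is $A\sqrt{2C/\mu}+o(\sqrt C)$, where $\mu$ is the mean time between faults and $A\in[0,1]$ is a Hellinger affinity. This extends the Young–Daly formula to arbitrary fault processes and predictors.

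We then consider localized alarms and partial checkpoints with subadditive costs, in an additive model of the waste. Suppose that alarms have exact dates, precision at least $p$, and independent lead times distributed as $L$, and that saving one component costs at most $C_p$. The worst-case factor gained by knowing all alarms in advance is of order $\sqrt{C_p\,\mathbb E(1/L)/p}$, up to an additive logarithmic term. For constant $L$, it exceeds $\sqrt{C_p/(2pL)}$ by an amount between $0$ and $1$.

## 1. Introduction

An application on a large platform protects itself against faults by saving its state from time to time. If a checkpoint takes time $C$ and the mean time between faults (MTBF) is $\mu$, the analysis of Young [3] and Daly [4] recommends a period close to $\sqrt{2\mu C}$. A fraction close to $\sqrt{2C/\mu}$ of the time is then wasted.

Aupy, Robert, Vivien and Zaidouni [1] asked what a fault predictor changes. Their predictor announces exact dates and is described by its recall $r$ and its precision $p$. To first order, $\mu$ should be replaced by $\mu/(1-r)$. An alarm should be trusted when it falls at least $C_p/p$ into the period, where $C_p$ is the cost of a proactive checkpoint. They also argue that the distribution of the *lead time*, the notice given by the predictor, plays no role once there is time to checkpoint. They leave uncoordinated and hierarchical protocols for future work.

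Real predictors may output scores or windows and may revise their forecasts. Real faults may be correlated and non-stationary. Even without a predictor, the strategy that minimizes the makespan is not known for non-memoryless faults [5]. We therefore ask, for an arbitrary predictor, how it should be used, what it is worth, and how early it must speak. Our contributions are as follows.

- **A policy for every predictor (Theorem 1).** For coordinated checkpoints, a policy that reads one conditional probability per instant has waste within a factor $e/(e-1)\approx1.58$ of the optimum. Faults during checkpoints and recoveries are counted exactly. The constant is best possible for such policies. It is also the largest possible gain from earlier announcements that leave these probabilities unchanged.

- **A general Young–Daly formula (Theorem 2).** For a fixed fault process, predictor and horizon, the optimal waste is $A\sqrt{2C/\mu}+o(\sqrt C)$ as $C\to0$, provided that downtime and recovery are $o(\sqrt C)$. A deterministic rule without parameters attains it. In the Poisson version of the model of [1], $A=\sqrt{1-r}$.

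- **A law for lead times (Theorem 3).** For localized, exact-date alarms with independent lead times, and with additive accounting of the waste, earlier announcements can be worth an arbitrarily large factor. In the worst case over subadditive checkpoint costs, this factor is governed by the harmonic mean of the lead time, up to constants and an additive logarithm. The scale against which lead times must be measured is $C_p/p$, rather than $C_p$.

The first two results assume blocking checkpoints of a single duration, faults that do not depend on our decisions, and access to the conditional probabilities. Proposition 2 allows multiplicative errors in these probabilities.

Section 2 sets up the model and Section 3 gives an exact expression of the waste. Section 4 treats coordinated checkpoints and Section 5 treats localized predictions. Section 6 discusses earlier work, including the techniques that we borrow from online algorithms, and Section 7 concludes.

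| Symbol | Meaning |
|---|---|
| $C$, $D$, $R$ | Durations of a checkpoint, a downtime, a recovery |
| $H$, $\delta$ | Horizon; step of the decision clock |
| $N$, $\mu$ | Number of faults; MTBF, equal to $H/\mathbb E N$ |
| $h_t$ | Risk at tick $t$ |
| $\rho$ | The constant $e/(e-1)$ |
| $\lambda$, $A$ | Fault rate given the predictor; affinity |
| $p$, $L$, $C_p$ | Precision; lead time; bound on the cost of saving one component |

*Table 1: Main notations.*

## 2. Framework

### 2.1 Checkpointing strategy

The application executes during $[0,H]$. Faults strike at $N$ distinct random dates in $(0,H)$. We assume only that $0<\mathbb EN<\infty$, and we set $\mu=H/\mathbb EN$.

A fault destroys the unsaved work and any checkpoint in progress. It is followed by a downtime $D$ and a recovery $R$, which start over if another fault strikes. The remaining time is divided into *runs* $[a,b)$. Here $a$ is $0$ or the end of a completed recovery, and $b$ is the next fault or $H$. Work that is unsaved at time $H$ is lost.

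A checkpoint blocks the application for a time $C$ and cannot be cancelled. It may start at any *tick* $\delta,2\delta,\dots$ of a run, where $0<\delta\le C$ is arbitrary. A checkpoint started at $t$ succeeds if $t+C\le b$.

### 2.2 Fault predictor

A *predictor* is a filtration $(\mathcal F_t)$. The $\sigma$-field $\mathcal F_t$ represents everything known at time $t$: the faults up to $t$, and any alarms, scores or sensor readings. Faults and observations do not depend on our decisions, but their joint law is otherwise arbitrary.

A *policy* decides at each tick $t$ whether to start a checkpoint, using $\mathcal F_t$ and an independent random seed.

### 2.3 Risk

A tick $t$ is *live* if it lies in a run $[a,b)$ and $t+C\le b$. It is *last* if, in addition, $b<t+C+\delta$. The *risk* at $t$ is
$$
h_t=\frac{\mathbb P(t\text{ is last}\mid\mathcal F_t)}{\mathbb P(t\text{ is live}\mid\mathcal F_t)},
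$$
with $0/0=0$. It is the probability that this is the last chance to checkpoint, given that a checkpoint started now would succeed. A policy is *risk-based* if it uses only the past faults and the past and present risks.

An *advance* of $\mathcal F$ is a predictor $\mathcal F'$ with $\mathcal F'_t\supseteq\mathcal F_t$ and the same risks. It knows more about the future without changing the assessment of the present.

As an example, take the Poisson version of the model of [1]. Unpredicted faults form a Poisson process of rate $(1-r)/\mu$, independent of the alarms, and each alarm is true independently with probability $p$. Suppose that alarms are announced at least $C+\delta$ ahead. If $j$ alarms are dated in $[t+C,t+C+\delta)$, then within a run, and away from the horizon,
$$
h_t=1-e^{-(1-r)\delta/\mu}(1-p)^j .
$$
Announcing the same alarms earlier therefore gives an advance.

### 2.4 Objective

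The *waste* of a policy is the expected fraction of $[0,H]$ that is not spent on work that gets saved. We write $\mathrm{Waste}^*(\mathcal F)$ for its infimum over all policies that use the predictor $\mathcal F$. These policies may depend on the full joint law of faults and observations.

## 3. Revisiting the expression of the waste

It is convenient to let a policy issue *requests*. A request starts a checkpoint unless one is in progress, in which case the request is dropped. Every policy can be described so that no request is dropped.

The *origin* of a run $[a,b)$ is $o=a-C$. For a set $U$ of live ticks of the run, let $u(t)$ be the largest element of $U\cup\{o\}$ that is at most $t$. We call $t-u(t)$ the *age* at $t$, and define
$$
\mathrm{cost}(U)=C\,|U|+\sum_{t\text{ live}}h_t\,\bigl(t-u(t)\bigr). \tag{1}
$$

**Proposition 1.** *There is a number $W_0\in[0,(D+R+2C)(\mathbb EN+1)]$, independent of the policy and of the predictor, such that*
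$$
H\cdot\mathrm{Waste}\le W_0+\mathbb E\sum_{\text{runs}}\mathrm{cost}(U),
$$
*where $U$ is the set of requests at the live ticks of the run. Equality holds if no request is dropped.*

*Proof.* The time outside runs is at most $(D+R)N$. A run without a live tick is shorter than $2C$. All this time is wasted by every policy.

Consider any other run, and let $t^*$ be its last tick. Suppose that $m$ checkpoints succeed, with starting times $u_1<\dots<u_m$, and put $u_0=o$. The saved work is $u_m-a-(m-1)C$, including when $m=0$. The wasted time is therefore
$$
mC+(t^*-u_m)+(b-C-t^*).
$$
The third term lies in $[0,\delta)$ and does not depend on the policy. Let $W_0$ be the expected sum of all the policy-independent terms.

If no request is dropped, the first two terms equal $C|U|+t^*-u(t^*)$. Otherwise $|U|\ge m+1$ and $u(t^*)<u_m+C$, so they are smaller than this quantity.

Finally, fix the random seed. The age $Y$ at tick $t$, taken to be $0$ outside runs, is then $\mathcal F_t$-measurable. By the definition of the risk,
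$$
\mathbb E\bigl(Y\,\mathbf 1_{t\text{ last}}\bigr)=\mathbb E\bigl(Y\,h_t\,\mathbf 1_{t\text{ live}}\bigr). \tag{2}
$$
Summing over $t$ gives the result. ∎

Identity (2) holds for every bounded $\mathcal F_t$-measurable $Y$.

The live ticks form an initial segment of the ticks of a run. Hence it suffices to solve a deterministic online problem: the numbers $h_t$ arrive one at a time, the sequence may stop at any point, and we must keep (1) small.

## 4. Taking arbitrary predictions into account

### 4.1 Simple policy

The policy **Balance** works as follows. Let $u$ be its latest request in the current run, or the origin if there is none. It issues the next request at the first tick $t$ such that
$$
\sum_{u<v\le t}h_v\,(v-u)\ge C, \tag{3}
$$
where $v$ ranges over the ticks of the run.

In the example of Section 2.3, this rule recovers both prescriptions of [1] for $C_p=C$. Without alarms, its period is close to $\sqrt{2\mu C/(1-r)}$. Early in a period, it reacts to an alarm when the age exceeds about $C/p$.

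**Proposition 2.** *Run Balance on estimates $\hat h_t$ with $h_t/\kappa\le\hat h_t\le\kappa h_t$, where $\kappa\ge1$. In each run, its requests $U$ satisfy $\mathrm{cost}(U)\le(1+\kappa)\,\mathrm{cost}(V)$ for every set $V$ of live ticks.*

*Proof.* Let $u<u'$ be consecutive elements of $U\cup\{o\}$. Put
$$
x=\sum_{u<v<u'}h_v(v-u),\qquad x'=\sum_{u<v\le u'}h_v(v-u).
$$
Then $x\le\kappa C$ and $x'\ge\max(x,C/\kappa)$. On $(u,u']$, Balance pays $C+x\le(1+\kappa)\min(C,x')$. The set $V$ pays at least $C$ there if it meets this interval, and at least $x'$ otherwise.

After its final request, Balance pays some $x\le\kappa C$, while $V$ pays at least $\min(C,x)$. ∎

By Proposition 1, the waste of Balance is at most $1+\kappa$ times the optimum. With exact risks, the factor is $2$.

### 4.2 Refined policy

The policy **Refined** assigns a weight $z_t\in[0,1]$ to each tick of the run. At tick $t$, the earlier weights are fixed. For real $s\in(o,t]$, write
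$$
X(s)=\sum_{s\le u\le t}z_u .
$$
Start from $z_t=0$, let a parameter $y$ increase from $0$ to $h_t$, and increase $z_t$ according to
$$
C\,\frac{dz_t}{dy}=\int_o^t\Bigl(X(s)+\frac1{e-1}\Bigr)\mathbf 1_{X(s)<1}\,ds. \tag{4}
$$
The right-hand side is a piecewise affine function of $z_t$. It is bounded away from zero on $[0,1)$ and vanishes at $1$. Thus (4) defines $z_t$ and can be integrated piece by piece.

The policy draws one uniform number $\xi\in[0,1)$. With $Z_t=\sum_{u\le t}z_u$, it issues a request at $t$ if $(Z_t-z_t+\xi,\;Z_t+\xi]$ contains an integer.

**Proposition 3.** *For every finite sequence of nonnegative risks and every set $V$, the requests $U$ of Refined satisfy $\mathbb E_\xi\,\mathrm{cost}(U)\le\rho\cdot\mathrm{cost}(V)$.*

*Proof.* Call a triple $(t,y,s)$, with $0\le y\le h_t$ and $o<s\le t$, *exposed* if $X(s)<1$ when the parameter at tick $t$ equals $y$. Let $\Phi$ be the measure of the exposed triples, counting in $t$ and using Lebesgue measure in $y$ and $s$.

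A request is issued at $t$ with probability $z_t$. No request falls in $[s,t]$ with probability $(1-X(s))_+$, evaluated at $y=h_t$. Moreover,
$$
t-u(t)=\int_o^t\mathbf 1_{U\cap[s,t]=\emptyset}\,ds. \tag{5}
$$
Since $X(s)$ increases with $y$, Equations (4) and (5) give
$$
\mathbb E_\xi\,\mathrm{cost}(U)\le\sum_t\int_0^{h_t}\!\!\int_o^t\Bigl(X(s)+\frac1{e-1}+1-X(s)\Bigr)\mathbf 1_{X(s)<1}\,ds\,dy=\rho\,\Phi .
$$

It remains to show that $\Phi\le\mathrm{cost}(V)$. By (5), the triples with $V\cap[s,t]=\emptyset$ have total measure equal to the second term of $\mathrm{cost}(V)$. Every other triple satisfies $s\le v\le t$ for some $v\in V$.

Fix such a $v$. As the computation proceeds, let $w$ be the measure of the exposed triples seen so far with $s\le v\le t$. Let $Y$ be the current sum of the weights of the ticks from $v$ on. For $s\le v$ we have $X(s)\ge Y$. Hence $w$ increases only while $Y<1$, and (4) gives $C\,dY\ge(Y+\frac1{e-1})\,dw$. Therefore
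$$
w\le C\int_0^1\frac{dY}{Y+1/(e-1)}=C .
$$
Summing over $v\in V$ completes the proof. ∎

**Theorem 1.** *Consider the model of Section 2.*

*(i) For every fault process, every predictor $\mathcal F$ and every advance $\mathcal F'$ of it, including $\mathcal F'=\mathcal F$,*
$$
\mathrm{Waste}(\text{Refined})\le\frac e{e-1}\,\mathrm{Waste}^*(\mathcal F').
$$

*(ii) For all $C,D,R,\delta$ and every $\rho'<e/(e-1)$, there are a horizon, a fault process, a predictor $\mathcal F$ and an advance $\mathcal F'$ such that $\mathrm{Waste}^*(\mathcal F)>\rho'\,\mathrm{Waste}^*(\mathcal F')$. In particular, no risk-based policy is within a factor $\rho'$ of the optimum for the predictor $\mathcal F'$.*

*Proof.* (i) The two predictors define the same function (1). In each run, apply Proposition 3 with $V$ the set of successful checkpoints of a given $\mathcal F'$-policy. Proposition 1 holds with equality for that policy, and $W_0\ge0$. This proves the bound.

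(ii) Fix integers $k\ge2$ and $m$, and a small $\varepsilon>0$. Time consists of $m$ cycles, followed by a final interval of length $3C$. Cycle $j$ is a quiet interval of length $Q_j$, followed by $k+1$ ticks. The first of these ticks is *active*. Each following tick is active with probability $1-1/k$ if its predecessor is active, and is inactive otherwise. Cycles are independent.

Give the first $k$ ticks the *price* $C/k$, and the last one the price $C$. An active tick $t$ of cycle $j$ carries an alarm for the date $t+C$. The alarm is true independently with probability equal to its price divided by $Q_j$. The first true alarm produces a fault, and there is no other fault.

Choose the $Q_j$ successively so large that $\sum_j2C/Q_j\le\varepsilon$ and that cycle $j$ ends before time $(1+\varepsilon)Q_j-C$. The predictor $\mathcal F$ learns at time $t$ whether $t$ is active. The predictor $\mathcal F'$ knows all active ticks at time $0$. Before the fault, both assign to an active tick the probability of its alarm. All other risks vanish, except at the last tick before the horizon. So $\mathcal F'$ is an advance of $\mathcal F$.

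Take an $\mathcal F$-policy and consider the checkpoints that it takes if no fault occurs. In each cycle, it pays in (1) at least the price of every active tick until it checkpoints, and then it pays $C$. At tick $k+1$, either choice costs at least $C$. By backward induction, waiting at an earlier active tick costs in expectation at least $C/k+(1-1/k)C=C$. Each cycle thus costs at least $C$ in expectation. Whatever the active ticks, no fault occurs with probability at least $1-\varepsilon$. Hence
$$
H\cdot\mathrm{Waste}^*(\mathcal F)\ge(1-\varepsilon)\,mC .
$$

With $\mathcal F'$, checkpoint at the first active tick of a cycle if the active prices sum to at least $C$. Also checkpoint at the last tick before the horizon. If a cycle has $M$ active ticks, it costs at most $(C/k)\min(M,k)+2\varepsilon C$. Since $\mathbb E\min(M,k)=k\bigl(1-(1-1/k)^k\bigr)$,
$$
H\cdot\mathrm{Waste}^*(\mathcal F')\le mC\bigl(1-(1-1/k)^k+2\varepsilon\bigr)+C+2(D+R+2C).
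$$
Taking $m$ and $k$ large and $\varepsilon$ small proves the inequality. A risk-based policy is an $\mathcal F$-policy, which gives the last assertion. ∎

### 4.3 Waste minimization

We now compute the optimal waste to first order. Let $\Omega$ be the probability space. The *predictable* $\sigma$-field on $\Omega\times(0,H]$ is generated by the sets $E\times(a,b]$ with $E\in\mathcal F_a$. It carries two finite measures:
$$
\pi(B)=\mathbb E\int_0^H\mathbf 1_B(\omega,t)\,dt,\qquad
\nu(B)=\mathbb E\sum_{\text{faults }\tau}\mathbf 1_B(\omega,\tau).
$$
If an alert is raised on the set $B$, then $\pi(B)$ is the expected time under alert and $\nu(B)$ is the expected number of faults caught.

Write the Lebesgue decomposition $\nu=\lambda\,\pi+\nu_s$, with $\nu_s$ singular to $\pi$. The process $\lambda$ is the fault rate given the predictor. The part $\nu_s$ accounts for faults that can be confined to a predictable set of zero duration, such as faults announced with their exact dates. Define
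$$
I=\int\sqrt\lambda\,d\pi,\qquad A=\frac{I}{\sqrt{H\,\mathbb EN}}\in[0,1].
$$
Thus $A$ is the Hellinger affinity between the probability measures $\pi/H$ and $\nu/\mathbb EN$.

In this subsection and the next, the horizon, the fault process and the predictor are fixed. Limits are taken as
$$
C\to0,\qquad \delta\le C,\qquad D+R=o(\sqrt C). \tag{6}
$$

The risks depend on $C$, and we assume no regularity of $\lambda$. We therefore compare the risks with a step function.

Fix $\varepsilon\in(0,1)$. Finite unions of the sets $E\times(a,b]$ form an algebra that generates the predictable $\sigma$-field. By approximation in $L^1$, there are a subdivision $0=a_0<\dots<a_q=H$, a bounded function $\theta\ge0$ and a set $B$ with the following properties. On each cell $(a_i,a_{i+1}]$, both $\theta$ and $\mathbf 1_B$ are constant in time and $\mathcal F_{a_i}$-measurable. The set $B$ contains the last cell. Finally,
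$$
\int|\lambda-\theta|\,d\pi\le\varepsilon,\qquad\pi(B)\le\varepsilon,\qquad\nu_s(B^c)\le\varepsilon. \tag{7}
$$
Call a tick *regular* if it is not in $B$.

**Proposition 4.** *In the limit (6),*
$$
\mathbb E\sum_{t\text{ regular and live}}|h_t-\theta_t\delta|\le2\varepsilon+o(1).
$$

*Proof.* Let $s_t$ be the sign of $h_t-\theta_t\delta$ if $t$ is regular, and $0$ otherwise. It is $\mathcal F_t$-measurable. By (2), the quantity to bound equals
$$
\mathbb E\sum_ts_t\mathbf 1_{t\text{ last}}-\mathbb E\sum_ts_t\,\theta_t\delta\,\mathbf 1_{t\text{ live}}. \tag{8}
$$
Define a predictable function $g$ by $g(x)=s_t$ for $x\in[t+C,t+C+\delta)$, and $g=0$ elsewhere.

Since $B$ contains the last cell, for small $C$ every regular last tick belongs to a run that ends with a fault. Conversely, suppose that a fault $\tau$ comes more than $D+R+2C$ after both time $0$ and all earlier faults. Then the tick $t$ with $\tau\in[t+C,t+C+\delta)$ is last. The expected number of other faults tends to $0$ by dominated convergence. So the first term of (8) is $\int g\,d\nu+o(1)$.

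The number of ticks that are not live, multiplied by $\delta$, is at most $(N+1)(D+R+2C)$. Also, $x\in[t+C,t+C+\delta)$ lies in the same cell as $t$ unless $x\in\bigcup_i(a_i,a_i+2C]$. This union decreases to the empty set, so its measure under both $\pi$ and $\nu$ tends to $0$. Hence the second term of (8) is $\int g\theta\,d\pi+o(1)$.

For the same reason, $g$ vanishes on $B$ outside a set of measure $o(1)$. Thus (8) is at most $|\nu-\theta\pi|(B^c)+o(1)$, which is at most $2\varepsilon+o(1)$ by (7). ∎

**Theorem 2.** *In the model of Section 2, fix any horizon, fault process and predictor. In the limit (6),*
$$
\mathrm{Waste}^*(\mathcal F)=A\sqrt{\frac{2C}\mu}+o(\sqrt C).
$$
*The waste of Balance, run on the exact risks, satisfies the same formula.*

*Proof.* We have $W_0=o(\sqrt C)$ and $HA\sqrt{2C/\mu}=I\sqrt{2C}$. By Proposition 1, it suffices to estimate the expected total cost.

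A *segment* is the set of live ticks that belong to one run and one cell. Its length is $\delta$ times its number of ticks. There are at most $N+q$ nonempty segments. On each of them $\theta$ is constant, and either all ticks are regular or none is.

The irregular segments have expected total length at most $\varepsilon+o(1)$. By (7) and the Cauchy–Schwarz inequality,
$$
\mathbb E\sum_{\text{regular segments}}\sqrt\theta\cdot\text{length}=\int_{B^c}\sqrt\theta\,d\pi+o(1)=I+O(\sqrt\varepsilon)+o(1). \tag{9}
$$
Here and below, the constant in $O(\sqrt\varepsilon)$ depends only on $H$ and $\mathbb EN$.

*Lower bound.* Choose any set $V$ in each run, even with hindsight. Consider a regular segment with $\theta\ge\varepsilon$, and put $T=\sqrt{2C/\theta}$. At a tick of age $x$,
$$
h_tx\ge\theta\delta\min(x,T)-T\,|h_t-\theta\delta|.
$$
For every $\ell\ge0$, we also have
$$
C+\theta\int_0^\ell\min(x,T)\,dx\ge\sqrt{2C\theta}\;\ell .
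$$
Indeed, the difference is $\theta(T-\ell)^2/2$ for $\ell\le T$, and $0$ for $\ell\ge T$.

Cut the segment just before each element of $V$. In each piece, the successive ages are at least $0,\delta,2\delta,\dots$, and every piece except possibly the first pays for a checkpoint. Replacing the sum over ticks by an integral loses at most $\theta\delta$ per unit of length. The segment therefore costs at least
$$
\bigl(\sqrt{2C\theta}-\theta\delta\bigr)\cdot\text{length}-C-\sqrt{2C/\varepsilon}\,\sum_t|h_t-\theta\delta| .
$$
Segments with $\theta<\varepsilon$ contribute $O(\sqrt\varepsilon)$ to (9). Summing and using Proposition 4, we obtain
$$
\mathbb E\sum_{\text{runs}}\min_V\mathrm{cost}(V)\ge\sqrt{2C}\,\bigl(I-O(\sqrt\varepsilon)-o(1)\bigr). \tag{10}
$$

*Upper bound.* Let $P$ be the total number of requests of Balance at live ticks. Its total cost is at most $2CP+C(N+1)$.

Let $u<u'$ be consecutive requests in the same segment, and put $\ell=u'-u$. If the segment is regular, let $d=\sum_{u<t\le u'}|h_t-\theta\delta|$. Then (3) gives $C\le\theta\ell(\ell+\delta)/2+\ell d$. Since $\theta$ is bounded and $\delta\le C$, it follows that
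$$
(1-o(1))\sqrt C\le\ell\sqrt{\theta/2}+\sqrt{\ell d},
$$
with a deterministic $o(1)$. If the segment is irregular, then (3) gives $\sqrt C\le\sqrt{\ell d}$ with $d=\sum_{u<t\le u'}h_t$.

There are at least $P-N-q$ such pairs. By (2), $\mathbb E\sum_{t\text{ live}}h_t\le\mathbb EN+1$. Sum the inequalities over all pairs, and apply (9), Proposition 4 and the Cauchy–Schwarz inequality:
$$
(1-o(1))\sqrt C\;\mathbb E(P-N-q)\le\frac I{\sqrt2}+O(\sqrt\varepsilon)+\sqrt{2H\varepsilon}+\sqrt{\varepsilon(\mathbb EN+1)}+o(1).
$$
The expected cost of Balance is thus at most $\sqrt{2C}\,\bigl(I+O(\sqrt\varepsilon)+o(1)\bigr)$. Let $C\to0$ and then $\varepsilon\to0$ in this bound and in (10). ∎

The constant $A$ can be expressed without reference to $\lambda$.

**Corollary 1.** *(i) With $g$ ranging over positive predictable functions,*
$$
A^2=\inf_g\Bigl(\frac1H\int g\,d\pi\Bigr)\Bigl(\frac1{\mathbb EN}\int\frac{d\nu}g\Bigr).
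$$

*(ii) Let $A_0$ be the affinity when only past faults are observed. Suppose that a predictor announces finitely many exact dates, each a positive time ahead. Suppose also that, given the fault process, each fault is announced with probability $r$. Then $A\le\sqrt{1-r}\,A_0$. In the Poisson model of Section 2.3, with any positive lead times, $A=\sqrt{1-r}$.*

*Proof.* (i) The Cauchy–Schwarz inequality gives $I^2\le\int g\,d\pi\int g^{-1}d\nu$. Equality is approached, as $\eta\to0$, by taking $g=1/\eta$ on a $\pi$-null set that carries $\nu_s$, and $g=\sqrt\lambda+\eta$ elsewhere.

(ii) The announced dates form a predictable $\pi$-null set. Take any $g$ that is predictable from past faults, and replace it by $1/\eta$ on that set. The first factor in (i) is unchanged. As $\eta\to0$, the second is multiplied by $1-r$. In the Poisson model, the announced faults belong to $\nu_s$, and the others give $\lambda=(1-r)/\mu$. ∎

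Part (i) tells the designer of a predictor what to minimize: the time average of a score, multiplied by the average of its inverse at the faults. To first order, any predictor is worth as much as an exact-date predictor of recall $1-A^2$ on a Poisson platform with the same MTBF.

For example, suppose that alert windows cover a fraction $\varphi$ of the time and contain a fraction $r$ of the faults. If faults arrive at one constant conditional rate inside the windows and at another outside, then
$$
A=\sqrt{r\varphi}+\sqrt{(1-r)(1-\varphi)} .
$$

### 4.4 Combining the two policies

**Proposition 5.** *For every integer $M\ge4$, there is a risk-based policy that satisfies Theorem 1(i) with the factor $\rho+2/M$, and whose waste satisfies the formula of Theorem 2.*

*Proof.* Simulate Balance, and end an *epoch* at every $M$-th of its requests in the run. Let $b_i$ be the cost of Balance in epoch $i$. Let $c_i$ be the least cost of that epoch alone, with the origin placed at the end of the preceding epoch (at $o$ for the first epoch).

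Then $\sum_ic_i\le c^*:=\min_V\mathrm{cost}(V)$. By the proof of Proposition 2, $c_i\le b_i\le\min(2c_i,2MC)$, and $c_i\ge MC$ for a complete epoch. Call epoch $i$ *bad* if $b_i>\frac32c_i$.

The policy follows Balance in an epoch if the $M$ preceding epochs exist and none is bad. Otherwise it starts Refined afresh, and adds a request when the epoch ends.

An epoch that uses Refined costs at most $(\rho+1/M)c_i$ in expectation. An epoch that uses Balance costs at most $\frac32c_i$, unless it is bad. In that case it costs at most $c_i+MC$, and we charge the excess $MC$ to the $M$ preceding epochs. Their values $c_j$ sum to at least $M^2C$, and no epoch is charged twice. The expected total is at most $(\rho+2/M)c^*$.

For the second claim, put $b=\sum_ib_i$. In a complete bad epoch, replace the requests of Balance by an optimal set together with a closing request. This saves at least $MC/2-C\ge C$. Hence there are at most $(b-c^*)/C$ complete bad epochs.

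It follows that at most $M\bigl(1+(b-c^*)/C\bigr)$ epochs use Refined, each at expected cost at most $4MC$. The expected cost of the run is at most $b+4M^2(C+b-c^*)$. By (10) and the upper bound for Balance, $\mathbb E\sum_{\text{runs}}(b-c^*)=o(\sqrt C)$. ∎

## 5. Localized predictions

### 5.1 Model

Some predictors also name the component that will fail, which allows a much cheaper partial checkpoint [6]. This is one reason for the separate cost $C_p$ in [1]. A partial checkpoint, however, protects only the components that it saves.

In this section we use additive accounting, as first-order analyses do. Checkpoints have a cost but no duration, and lost times add up. A fault forces one component to re-execute from its own last checkpoint, as with message logging.

The ticks are $1,\dots,H$, and there are $n$ components. Saving a set $S$ costs $f(S)$. The function $f$ is monotone and subadditive, with $f(\emptyset)=0$ and $f(\{k\})\le C_p$ for all $k$. This includes a shared coordination cost plus a cost per component, as well as deeper hierarchies.

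There is a finite random set of alarms. Alarm $i$ has a component $k_i$, a date $t_i$ and a precision $p_i\ge p$. A schedule that saves the set $S_t$ at tick $t$ costs
$$
\sum_tf(S_t)+\sum_ip_i\,(t_i-u_i), \tag{11}
$$
where $u_i$ is the last tick $u\le t_i$ with $k_i\in S_u$, or $0$ if there is none.

The lead times $L_i$ are independent copies of a positive integer random variable $L$, and are independent of the alarms. Alarm $i$ is announced at the first tick of its *window* $\{t_i-L_i+1,\dots,t_i\}$. Thus $L_i$ counts the opportunities to react. In physical terms, it is the notice in excess of the duration of the checkpoint.

Consider the ratio between the best expected cost of a policy and the expected cost of the best schedule chosen with all alarms known. Let $\Lambda$ be its supremum over all $n$, $f$, $H$ and laws of the alarms, for fixed $C_p$, $p$ and law of $L$.

Let $L_{\min}$ and $L_{\max}\le\infty$ be the extremes of the support of $L$. We set
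$$
\beta=\frac{C_p}p,\qquad\gamma=\beta\;\mathbb E\Bigl(\frac1L\Bigr),\qquad\ell_j=2^jL_{\min}.
$$
Let $J$ be the least positive integer such that $\ell_J>\min(\beta,L_{\max})$. Then $J=1$ if $L$ is constant, and $J\le1+\log_2(1/p)$ if $L\ge C_p$.

### 5.2 A policy

**Proposition 6.** *There is a randomized policy whose expected cost, for every set of alarms, is at most $\sqrt{3\gamma}+J+1$ times the minimum of (11). If $L$ is constant, the factor is at most $1+\sqrt{\gamma/2}$.*

*Proof.* Put an alarm in class $j<J-1$ if $\ell_j\le L_i<\ell_{j+1}$, and in class $J-1$ if $L_i\ge\ell_{J-1}$. For each class $j$, divide time into blocks of $\ell_j$ ticks, with a uniformly random offset.

At the first tick of a block, all alarms of its class that are dated in it are known. The policy computes the checkpoints within the block that minimize (11) for these alarms alone. It executes the union of all these schedules. By subadditivity, its cost is at most the sum of the block optima.

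Let $q_j$ be the probability of class $j$. Put $G_j=q_0+\dots+q_j$ and $G_{-1}=0$, and define $s>0$ by
$$
s^2=\frac\beta2\sum_{j=0}^{J-1}\frac{G_{j-1}+G_j}{\ell_j}.
$$
For the analysis only, draw $V_j$ uniformly in $[G_{j-1},G_j]$, independently of everything else, and put $w_j=\beta V_j/s$.

Fix an optimal schedule $(S_u)$, and let $y_i=t_i-u_i$ be the age of alarm $i$ in it. We construct a schedule for each block of class $j$.

1. For every $u$ such that the block meets $[u,u+w_j]$, save $S_u$ at the first tick of the intersection.
2. For every alarm of class $j$ in the block with $y_i>w_j$, save $\{k_i\}$ at $t_i$.

Every alarm then has age at most $y_i$.

The expected number of blocks of class $j$ that meet $[u,u+w_j]$ is at most $1+\mathbb E(w_j)/\ell_j$. Summing over the classes, the set $S_u$ is saved at most $J+s$ times in expectation.

Alarm $i$ is treated in step 2 with probability
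$$
\sum_jq_j\,\mathbb P\bigl(V_j<sy_i/\beta\bigr)\le sy_i/\beta,
$$
because the mixture of the laws of the $V_j$, with weights $q_j$, is uniform on $[0,1]$. Its expected cost in that step is at most $C_p\,sy_i/\beta\le s\,p_iy_i$.

So the first term of (11) is multiplied by at most $J+s$, and the second by at most $1+s$. If $L$ is constant, then $J=1$ and $s^2=\gamma/2$. In general,
$$
2s^2=\beta\sum_{j}q_j\Bigl(\frac1{\ell_j}+2\sum_{j<k<J}\frac1{\ell_k}\Bigr).
$$
On a class $j<J-1$, the parenthesis is at most $3/\ell_j\le6/L$. On the last class, it equals $1/\ell_{J-1}\le2/L+2/\beta$. Hence $s^2\le3\gamma+1$, and $s\le\sqrt{3\gamma}+1$. ∎

For a general $f$, the block problems may be computationally hard, and we make no claim about running time.

Unpredicted faults can be included if their rates are known in advance, as for Poisson faults. It suffices to superpose an optimal schedule for these faults alone. This adds $1$ to the factors of Proposition 6.

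### 5.3 The value of lead time

The lower bounds use the simplest hierarchy:
$$
f(S)=K+\eta|S|\quad\text{for }S\ne\emptyset,\qquad K+\eta=C_p .
$$
All alarms have precision $p$, and their components are independent and uniform.

**Proposition 7.** *Fix the dates and lead times of the alarms. Suppose that any $\lceil K/p\rceil$ consecutive ticks contain at most $\eta n/K$ alarms. If $m$ alarms have pairwise disjoint windows and dates at least $K/p$, then every policy has expected cost at least $mK$.*

*Proof.* Call one of these $m$ alarms *lucky* if its component is saved before the alarm is announced, at a tick $u>t_i-K/p$. Such a set $S_u$ is independent of $k_i$. The alarm is therefore lucky with probability at most
$$
\frac1n\sum_{t_i-K/p<u\le t_i}\mathbb E|S_u| .
$$
Each tick $u$ appears in at most $\eta n/K$ of these sums. So $K$ times the expected number of lucky alarms is at most $\eta\sum_u\mathbb E|S_u|$, which the policy pays.

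For each of the other alarms, there are two cases. If a checkpoint is taken in its window, the policy pays the fixed cost $K$ there. Otherwise the age is at least $K/p$, and the loss is at least $K$. These charges are distinct because the windows are disjoint. ∎

**Theorem 3.** *In the model of Section 5.1, for every law of the lead time,*
$$
\frac{\sqrt\gamma}7-J\le\Lambda\le\sqrt{3\gamma}+J+1,\qquad\text{where }\gamma=\frac{C_p}p\,\mathbb E\Bigl(\frac1L\Bigr).
$$
*If the lead time is constant, then*
$$
\sqrt{\frac{C_p}{2pL}}\le\Lambda\le1+\sqrt{\frac{C_p}{2pL}} .
$$

*Proof.* The upper bounds are Proposition 6. In both constructions below, the alarms come after time $\beta$. We take $n$ large enough for Proposition 7, and then let $\eta\to0$.

*Constant lead time.* Let $s=\sqrt{2\gamma}$, and place $m=\lceil s\rceil$ alarms at spacing $L$. Every policy pays at least $mK$. Knowing the alarms, one can save all their components at the first date and pay at most $K+\eta m+pLm(m-1)/2$. Hence
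$$
\Lambda\ge\frac m{1+m(m-1)/s^2}\ge\frac s2 .
$$
The last inequality is equivalent to $(m-s)^2\le m$.

*General lead time.* We may assume that $\gamma\ge1$. Put $s=\sqrt\gamma$. For $0\le j<J$, now set
$$
q_j=\mathbb P(\ell_j\le L<2\ell_j),\qquad G_j=\mathbb P(L<2\ell_j)>0 .
$$
Any value of $L$ outside these classes exceeds $\beta$. Therefore $\beta\sum_jq_j/\ell_j\ge\gamma-1$.

For $j=0,1,\dots,J-1$ in this order, lay down $\lfloor\beta q_j/(2s\ell_j)\rfloor$ consecutive intervals of $2\ell_j$ ticks. Stop early if $\lfloor s/2\rfloor$ intervals have been laid. Their number $m$ satisfies
$$
s/2-J-1\le m\le s/2 .
$$
At the last tick of each interval of class $j$, place $\lceil1/G_j\rceil\le2/G_j$ alarms.

With probability at least $1-1/e$, one of these alarms has its window inside the interval. Applying Proposition 7 conditionally on the lead times, every policy pays at least $(1-1/e)\,mK$ in expectation.

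Knowing the alarms, save all their components at the start of the first interval. An interval of class $j$ ends at most $\beta G_j/s$ later. Its alarms thus cost at most
$$
\frac2{G_j}\cdot p\cdot\frac{\beta G_j}s=\frac{2C_p}s .
$$
The total is at most $2C_p+O(\eta)$. Hence $\Lambda\ge(1-1/e)\,m/2\ge s/7-J$. ∎

The effect also occurs for stationary, memoryless alarms. Let $L$ be constant, and let each tick carry an alarm independently with probability $1/(2L)$. With probability at least $1/2$, an alarm has no other alarm in the preceding $L-1$ ticks. Such alarms have disjoint windows. For $n$ large, Proposition 7 shows that every policy pays at least $K/(4L)$ per tick as $H\to\infty$.

Knowing the alarms, one can instead save, every $T=\lceil2\sqrt{KL/p}\,\rceil$ ticks, the components of the alarms in the next $T$ ticks. The expected cost per tick is at most
$$
\frac KT+\frac{p(T-1)}{4L}+\frac\eta{2L}\le\sqrt{\frac{Kp}L}+\frac\eta{2L}.
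$$
As $\eta\to0$, the ratio of the two bounds tends to $\sqrt\gamma/4$.

The shared cost $K$ is what makes early notice valuable. If $f$ is additive, Proposition 3 applies to each component separately, and knowing all alarms in advance gains at most a factor $e/(e-1)$.

## 6. Related work

The closest work is that of Aupy, Robert, Vivien and Zaidouni [1], together with its extension to prediction windows [2]. Both optimize within families of periodic policies, to first order. Gainaru et al. [7] use Young's formula with the MTBF of unpredicted faults. Oliner, Rudolph and Sahoo [8] propose to skip checkpoints whose expected benefit is below their cost. We are not aware of an earlier guarantee against all adaptive policies for an arbitrary predictor.

Without prediction, Bougeret et al. [10] and Benoit et al. [5] handle non-memoryless faults by optimizing the execution until the next failure. Ling, Mi and Lin [9] use a variational approximation to obtain a checkpoint frequency proportional to the square root of a deterministic failure rate. Theorem 2 establishes the corresponding formula for the optimal waste when the rate is random, is revealed over time, and may have a singular part.

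After the reduction of Section 3, the cost (1) is that of a lot-sizing problem. Balance is then a form of the classical part-period balancing rule; see Axsäter [11] for worst-case analyses of such rules. Similar balancing arguments are used for TCP acknowledgment [12] and for inventories with correlated demands [13].

The constant $e/(e-1)$ and the distribution behind our lower bound come from ski rental [14]. Karlin, Kenyon and Randall [15] obtained the same constant for TCP acknowledgment. The update (4) and its rounding follow the primal–dual method of Buchbinder, Jain and Naor [16], which Tseng and Hsu [17] applied to the age of information. We claim no novelty for this method. What Theorem 1 adds is that, through the notion of risk, it applies without loss to arbitrary predictors and to checkpoints that take time and can fail.

The cost (11) is that of a joint replenishment problem. In the online versions studied by Le, Umboh and Xie [18] and by Ezra et al. [19], requests wait to be served, and the price of not knowing their future delay costs is bounded in terms of $n$. Our bounds do not involve $n$. They depend on the precision and on the law of the lead time.

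## 7. Conclusion

For coordinated, blocking checkpoints of a single duration, one probability per instant suffices to come within $e/(e-1)$ of the optimal waste, and this factor is tight. The same information gives first-order optimality for any fixed fault process and predictor. The first-order value of a predictor is its affinity $A$.

These results also delimit the claim of [1] that the distribution of lead times does not matter. For coordinated checkpoints, it holds up to the factor $e/(e-1)$, as long as earlier announcements leave the risks unchanged. For partial checkpoints with shared costs, it fails. In the additive model, the worst-case loss is governed by the product of the precision and the harmonic mean of the lead time.

Several questions remain. We do not know whether the additive term $J$ in the upper bound of Theorem 3 can be removed. Section 5 has no exact counterpart in which partial checkpoints take time and can fail. Finally, our guarantees concern the waste over a fixed horizon, and we have not treated the makespan of a job of fixed size.
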